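\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Rems}[theo]{Remarks}
\newcommand{\on}{{\rm on}}
\newcommand{\off}{{\rm off}}
\newcommand{\CQFD}{\hfill $\square$}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}

\title{Sharp convergence rates for the on-off traffic model\\ under intermediate scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dombry and Kaj proved that the workload of $m$ on-off sources, observed on an
intermediate time scale $a$, converges to fractional Poisson motion. We bound
the error in this limit theorem in the Wasserstein distance associated with
the uniform norm on $[0,1]$. The on-periods have a regularly varying tail with
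index $\alpha\in(1,2)$, the off-periods have a lighter or asymptotically
proportional tail, and both laws satisfy a mild lower bound on their hazard
rates. Under second order conditions on the tails and on the scaling we also
prove matching lower bounds. For Pareto periods with
$1<\alpha<\alpha_\off<2$ and $m$ proportional to $a^{\alpha-1}$, the distance
has exact order $a^{1-\alpha}+a^{\alpha-\alpha_\off}$. For Pareto periods with
a common index $\alpha\ne3/2$, the exact order is $a^{1-\alpha}+a^{\alpha-2}$.
The proof uses a multiscale coupling and an integration by parts formula for
fractional Poisson motion in deterministic directions.
\end{abstract}

\section{Introduction}

An on-off source alternates between transmission and silence. When the
durations are heavy-tailed, the fluctuations of the total workload of $m$
independent sources over a time span $a$ depend on how $m$ and $a$ compare.
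Taqqu, Willinger and Sherman (1997) \cite{TWS} and Mikosch, Resnick, Rootz\'en
and Stegeman (2002) \cite{MRRS} found fractional Brownian motion when $m$ is
large relative to $a$, and stable L\'evy motion in the opposite case. Between
the two lies fractional Poisson motion, also known as the Telecom process. It
was obtained by Gaigalas and Kaj (2003) \cite{GK} for renewal processes, by Kaj
and Taqqu (2008) \cite{KT} for infinite source Poisson models, and by Dombry
and Kaj (2010) \cite{DK} for on-off sources with distinct tail indices.

Leipus, Pilipauskait\.e and Surgailis (2021) \cite{LPS} extended the
finite-dimensional convergence in \cite{DK} to regenerative sources for which
the work in a cycle has a lighter tail than the length of the cycle. These
limit theorems are qualitative, and we know of no published rate for the
intermediate limit. Wasserstein rates on path space are available for
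heavy-tailed processes with independent increments; see Gonz\'alez C\'azares,
Kramer-Bang and Mijatovi\'c (2024) \cite{GKM} and Huang, Decreusefond and
Coutin (2024) \cite{HDC}. Here both the workload and its limit have long
memory.

This paper gives a rate in the functional limit theorem of \cite{DK}. We add
one assumption, a lower bound on the hazard rates, and we allow equal tail
indices, a case excluded in \cite{DK} and \cite{LPS}. If the tail index
$\alpha$ of the on-periods differs from $3/2$, the normalized workload can be
coupled with its limit so that their expected uniform distance on $[0,1]$ is
at most a constant times
\[
\frac1m+\frac ma+\Delta_m .
\]
The term $\Delta_m\to0$ is an explicit integral measuring the departure of the
tails from a power law. At $\alpha=3/2$ there is an additional term
$a^{-1/2+\epsilon}$. Under second order conditions the order is exact. For
Pareto periods, this covers every pair of indices treated in \cite{DK},
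including $\alpha=3/2$.

The difficulty is that a direct coupling loses a power of the error. In the
Pareto case, for instance, the off-periods contribute a process of size
$a^{(\alpha-\alpha_\off)/\alpha_\off}$, whereas their effect on the Wasserstein
distance turns out to be only $a^{\alpha-\alpha_\off}$. The explanation is
that fractional Poisson motion absorbs small perturbations much as a Gaussian
process does, although it has no Gaussian component and all its pulses have
the same height. Lemma \ref{lem:ibp} makes this precise.

Section 2 presents the model. Section 3 contains the results and an outline of
the argument, and Section 4 contains the proofs.

\section{The model and background results}

The on-periods and off-periods of a source are independent positive random
variables, distributed as $X\sim F_\on$ and $Y\sim F_\off$, with means
$\mu_\on$ and $\mu_\off$. A cycle is an on-period followed by an off-period.
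Let $F$ be the law of $X+Y$, write $\bar F=1-F$, and put
\[
\mu=\mu_\on+\mu_\off,\qquad p=\mu_\on/\mu,\qquad q=\mu_\off/\mu .
\]
The index $\iota$ ranges over $\{\on,\off\}$. We assume that, for some
$\alpha\in(1,2)$,
\begin{equation}\label{T}
\bar F_\on\ \mbox{is regularly varying with index }-\alpha,\qquad
\bar F_\off(x)/\bar F_\on(x)\to\varkappa\in[0,\infty),\tag{T}
\end{equation}
and that there are $x_0,c_0>0$ such that, for both values of $\iota$,
\begin{equation}\label{R}
\bar F_\iota(x)-\bar F_\iota(x+x_0)\ge c_0\,\frac{\bar F_\iota(x)}{1+x},
\qquad x\ge0.\tag{R}
\end{equation}
Since $x_0$ may be enlarged, it is enough to check \eqref{R} for large $x$. It
holds for bounded laws and whenever the hazard rate is eventually at least a
constant times $1/x$. By the monotone density theorem \cite{BGT}, it holds for
regularly varying tails with an ultimately monotone density or ultimately
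monotone lattice probabilities.

The sources are independent and stationary. Thus, for each of them, the cycle
covering time $0$ is length-biased and $0$ is uniformly placed in it. Let
$W_m(t)$ be the total on-time of $m$ sources in $[0,t]$, and let $N_m(t)$ be
the number of cycles that they start in $(0,t]$. For $a=a_m\to\infty$ set
\[
n=\frac{ma}{\mu},\qquad Z_m(t)=\frac{W_m(at)-pmat}{a},\quad 0\le t\le1 .
\]
The intermediate connection rate condition is
\begin{equation}\label{ICR}
n\bar F_\on(a)\to\lambda_\on\in(0,\infty).\tag{ICR}
\end{equation}
Put $\lambda_\off=\varkappa\lambda_\on$ and $\pi(du)=\alpha u^{-\alpha-1}du$.
Let $\widetilde\Pi_\on,\widetilde\Pi_\off$ be independent compensated Poisson
measures on $\R\times(0,\infty)$ with intensities $\lambda_\iota\,ds\,\pi(du)$,
and define
\[
P_\iota(t)=\int\big|[s,s+u]\cap[0,t]\big|\,\widetilde\Pi_\iota(ds,du),
\qquad Z=qP_\on-pP_\off .
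\]
Up to scaling, $P_\on$ is fractional Poisson motion with Hurst index
$H=(3-\alpha)/2$. In this notation, with $\lambda_\on=c^{\alpha-1}$, the main
result of \cite{DK} reads as follows.

\begin{theo}[\rm Dombry--Kaj]
Let $\bar F_\on$ and $\bar F_\off$ be regularly varying with indices $-\alpha$
and $-\alpha_\off$, where $1<\alpha<\alpha_\off<2$. Under \eqref{ICR}, $Z_m$
converges weakly to $qP_\on$ in the space of continuous functions.
\end{theo}

We write $\|\cdot\|$ for the uniform norm on $[0,1]$ and $\|\cdot\|_r$ for the
norm of $L^r(\bbP)$. The Wasserstein distance between two processes is
\[
d_W(V,V')=\inf\E\|V-V'\|=\sup_\Phi|\E\Phi(V)-\E\Phi(V')| .
\]
The infimum is over couplings, and the supremum is over $1$-Lipschitz
functionals on $C[0,1]$. The symbols $\lesssim$ and $\asymp$ denote one-sided
and two-sided bounds for large $m$, with constants independent of $m$.

\section{Rate of convergence in the intermediate limit}

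Define
\[
\Delta_m=\sum_\iota\int_0^\infty(u\wedge1)\,
\big|n\bar F_\iota(au)-\lambda_\iota u^{-\alpha}\big|\,du,
\qquad \rho_m=\frac1m+\frac ma+\Delta_m .
\]
Potter's bounds and dominated convergence show that $\rho_m\to0$. Our main
result is the following.

\begin{theo}\label{theo:main}
Assume \eqref{T}, \eqref{R} and \eqref{ICR}.
\begin{itemize}
\item[(i)] If $\alpha\ne3/2$, then $d_W(Z_m,Z)\lesssim\rho_m$. If
$\alpha=3/2$, then $d_W(Z_m,Z)\lesssim\rho_m+a^{-1/2+\epsilon}$ for every
$\epsilon>0$.
\item[(ii)] Suppose that $\rho_m\lesssim1/m$, or that $\varkappa=0$ and
$\rho_m\lesssim1/m+m\int_a^\infty\bar F_\off(x)\,dx$. Then
$d_W(Z_m,Z)\gtrsim\rho_m$.
\end{itemize}
\end{theo}

For tails close to a power law this determines the rate.

\begin{theo}\label{theo:exact}
Assume in addition that $\bar F_\on(x)\sim A_\on x^{-\alpha}$ and
$A_\on na^{-\alpha}=\lambda_\on+O(1/m)$. Put $A_\off=\varkappa A_\on$ and
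$\tilde F_\iota(x)=\bar F_\iota(x)-A_\iota x^{-\alpha}$.
\begin{itemize}
\item[(a)] Let $\bar F_\off$ be regularly varying with index $-\alpha_\off$,
where $\alpha<\alpha_\off<2$, and let $\tilde F_\on(x)=O(\bar F_\off(x))$ as
$x\to\infty$. Then, for every $\alpha\in(1,2)$,
\[
d_W(Z_m,qP_\on)\asymp\frac1m+\frac{\bar F_\off(a)}{\bar F_\on(a)} .
\]
\item[(b)] Let $\int_0^\infty x|\tilde F_\iota(x)|\,dx<\infty$ for both values
of $\iota$, and put
\[
\Xi=\int_0^\infty x\big(q^2\tilde F_\on(x)+p^2\tilde F_\off(x)\big)\,dx
-pq\,\mu_\on\mu_\off .
\]
If $\alpha<3/2$, then $d_W(Z_m,Z)\asymp a^{1-\alpha}$. If $\alpha>3/2$ and
$\Xi\ne0$, then $d_W(Z_m,Z)\asymp a^{\alpha-2}$. If $\alpha=3/2$, then
$a^{-1/2}\lesssim d_W(Z_m,Z)\lesssim a^{-1/2+\epsilon}$ for every $\epsilon>0$.
\end{itemize}
\end{theo}

\begin{Rems}{\rm
Pareto laws, with tails $1\wedge(x/\sigma)^{-\alpha}$ or
$(1+x/\sigma)^{-\alpha}$, satisfy \eqref{R}. Two such laws with indices
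$\alpha<\alpha_\off<2$ fall under (a). Two with the same index fall under (b),
and then $\Xi<0$ because $\tilde F_\iota\le0$. Part (b) also allows
off-periods with finite variance.

The upper bounds apply to the expectation of any Lipschitz functional. An
example is the maximal backlog $\sup_{s\le t\le1}(Z_m(t)-Z_m(s)-c(t-s))$ of an
initially empty queue served at rate $pm+c$.

We do not determine the exact order at $\alpha=3/2$ in (b), and we do not know
whether \eqref{R} can be removed.}
\end{Rems}

\paragraph{Heuristics of the proof of Theorem \ref{theo:main}.}
Introduce the ramps and the cycle pulses
\[
h_{x,y}(t)=(t-x)_+-(t-y)_+,\qquad g_{x,y}=q\,h_{0,x}-p\,h_{x,x+y}.
\]
For a function $b$ on $\R$ put $b^s(t)=b(t-s)-b(-s)$, $0\le t\le1$. A cycle
that starts at time $as$, with periods $ax$ and $ay$, contributes $g^s_{x,y}$
to $Z_m$. For a measure $\nu$ on $[0,\infty)^2$, let $S[\nu]$ be the
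compensated Poisson integral of $g_{x,y}^s$ with intensity $ds\,\nu(dx,dy)$.
Set
\[
\nu_m=n\,{\rm Law}(X/a,Y/a),\qquad
\nu_\infty=\lambda_\on\,\pi\otimes\delta_0+\lambda_\off\,\delta_0\otimes\pi .
\]
Then $Z$ has the law of $S[\nu_\infty]$.

We first compare $Z_m$ with $S[\nu_m]$. The starting times of the cycles
differ from those of a Poisson process by about $1/m$. Moving all of them by
this amount would cost about $m^{-H}$, which is too much. Instead we correct
the starting times on a scale that depends on the length of the cycle, and we
restore the Poisson law by changing the lengths slightly. This combines a
multiscale matching in the spirit of Ajtai, Koml\'os and Tusn\'ady \cite{AKT},
a monotone coupling of marks as in \cite{GKM}, and Kallenberg's predictable
mapping theorem \cite{Ka}.

We then interpolate between $\nu_m$ and $\nu_\infty$. Integration by parts
shows that a pulse of length $u$, integrated over its position, has an effect
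of order $u^2\wedge u$ on any Lipschitz functional. Summing over pulses gives
$m/a+\Delta_m$.

The lower bound comes from a constraint on supports. One source contributes at
most $q$ to $Z_m(1)$, so its law cannot cancel the correction of order $1/m$,
which has mass at $2q$.

\section{Proof of Theorems \ref{theo:main} and \ref{theo:exact}}

Fix a small $\eta>0$ and put
\[
\gamma=\alpha+\eta,\quad \gamma_*=\alpha-\eta,\quad
\beta=\frac{3-\gamma}2-\eta>\frac12,\quad \kappa=\frac{\gamma_*-1}2>0,\quad
\varepsilon_a=a^{-1/2+C\eta}.
\]
The constant $C$ in $\varepsilon_a$ may increase from line to line but does not
depend on $\eta$. Since $\bar F\asymp\bar F_\on$, Potter's bounds \cite{BGT}
give $a^{\gamma_*}\lesssim n\lesssim a^\gamma$ and
\begin{equation}\label{potter}
n\bar F(au)\lesssim
\begin{cases}(u\vee a^{-1})^{-\gamma},&u\le4,\\ u^{-\gamma_*},&u\ge1,\end{cases}
\qquad n\bar F_\on(au)\gtrsim u^{-\gamma_*},\quad a^{-1}\le u\le1 .
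\end{equation}

A test functional is a function of finitely many values of a path that is
smooth, with bounded derivatives of all positive orders. Its derivative in the
direction $b$ is denoted by $\partial_b$. For $\lambda>0$ let
\[
\nu_*=\lambda\,x^{-\gamma_*-1}1_{(0,1]}(x)\,dx\otimes\delta_0,\qquad
V_\lambda=S[\nu_*].
\]
We need four lemmas.

\begin{lem}\label{lem:coupling}
$d_W(Z_m,S[\nu_m])\lesssim1/m+m/a+\varepsilon_a$.
\end{lem}

\begin{lem}\label{lem:ibp}
Let $b_i=h^0_{x_i,y_i}$, $1\le i\le k$, with $0<y_i-x_i\le2$. There is a random
variable $\Theta$ such that, for all bounded test functionals $G$ and all
$r<\infty$,
\[
\E\,\partial_{b_1}\cdots\partial_{b_k}G(V_\lambda)=\E[G(V_\lambda)\Theta],
\qquad
\|\Theta\|_r\le C_{k,r,\lambda}\prod_{i=1}^k(y_i-x_i)^\kappa .
\]
\end{lem}

\begin{lem}\label{lem:compare}
$d_W(S[\nu_m],Z)\lesssim m/a+\Delta_m+\varepsilon_a+a^{-H/\alpha+\eta}$.
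\end{lem}

\begin{lem}\label{lem:cf}
Let $\xi=(W_1(a)-pa)/a$, let $\psi_m(\theta)=m(\E e^{i\theta\xi}-1)$, and let
$\psi(\theta)=\log\E e^{i\theta Z(1)}$. Then
$|\psi_m(\theta)-\psi(\theta)|\lesssim(1+\theta^4)\rho_m$, uniformly in
$\theta\in\R$. In the setting of Theorem \ref{theo:exact}(b) with $\alpha>3/2$,
\[
a^{2-\alpha}(\psi_m(\theta)-\psi(\theta))\to-\theta^2\,\Xi\,\lambda_\on/A_\on .
\]
\end{lem}

\paragraph{Proof of Theorem \ref{theo:main}.}
We have $1/m+m/a=a^{-\min(\alpha-1,2-\alpha)+o(1)}$. For $\alpha\ne3/2$, the
number $\min(\alpha-1,2-\alpha)$ is strictly smaller than both $1/2$ and
$H/\alpha$. For $\alpha=3/2$ the three numbers coincide. Hence Lemmas
\ref{lem:coupling} and \ref{lem:compare}, with $\eta$ small, give (i).

Since $\E e^{i\theta Z_m(1)}=(1+\psi_m(\theta)/m)^m$, Lemma \ref{lem:cf}
gives, for fixed $\theta$,
\begin{equation}\label{expansion}
\E e^{i\theta Z_m(1)}-\E e^{i\theta Z(1)}
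=e^{\psi}\Big(\psi_m-\psi-\frac{\psi^2}{2m}+o(\rho_m)\Big).
\end{equation}
The left side has modulus at most $|\theta|\,d_W(Z_m,Z)$. Suppose that
$d_W(Z_m,Z)=o(\rho_m)$ along a subsequence. We may assume that
$1/(m\rho_m)\to c\in[0,1]$ along it. Then
\begin{equation}\label{distr}
(\psi_m-\psi)/\rho_m\to c\,\psi^2/2
\end{equation}
pointwise. By the polynomial bound in Lemma \ref{lem:cf}, the convergence also
holds in the sense of tempered distributions.

The L\'evy measure $\mathcal L$ of $Z(1)$ is carried by $[-p,q]$. It has an
atom at $q$, produced by the on-pulses that cover $[0,1]$. The function $\psi$
is the Fourier transform of a compactly supported distribution that agrees
with $\mathcal L$ away from $0$. Take a smooth $\chi\ge0$ with compact support
in $(q,\infty)$ and $\chi(2q)=1$. Fourier inversion in \eqref{distr}, together
with $\xi\le q$, gives
\[
0=\frac c2\iint\chi(x+y)\,\mathcal L(dx)\mathcal L(dy)
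\ge\frac c2\,\mathcal L(\{q\})^2 .
\]
Thus $c=0$, that is, $1/m=o(\rho_m)$.

If $\varkappa=0$, then $\mathcal L$ is carried by $[0,q]$. Taking $\chi\ge0$
supported in $(-\infty,0)$ with $\chi(-p)=1$, we also obtain
\[
\frac m\mu\int_a^\infty\bar F_\off(x)\,dx=m\bbP(\xi=-p)\le m\E\chi(\xi)=o(\rho_m).
\]
Under either hypothesis of (ii) we have reached a contradiction. \CQFD

\paragraph{Proof of Theorem \ref{theo:exact}.}
A change of variables gives
\[
\Delta_m\lesssim\frac1m+a^{\alpha-2}\sum_\iota\int_0^\infty(x\wedge a)
|\tilde F_\iota(x)|\,dx .
\]
In case (a), Karamata's theorem yields
$\rho_m\asymp1/m+a^\alpha\bar F_\off(a)$ and
$m\int_a^\infty\bar F_\off\asymp a^\alpha\bar F_\off(a)$. If $\alpha=3/2$, then
$a^\alpha\bar F_\off(a)$ dominates $a^{-1/2+\epsilon}$ for small $\epsilon$,
because $\alpha_\off<2$. So Theorem \ref{theo:main} gives (a).

In case (b), $\rho_m\asymp a^{1-\alpha}+a^{\alpha-2}$. Theorem \ref{theo:main}
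gives everything except the lower bound for $\alpha>3/2$. That bound follows
from \eqref{expansion} and the last assertion of Lemma \ref{lem:cf}. \CQFD

\medskip
Two standard inequalities are used repeatedly below. The first follows from
Kunita's inequality \cite[Theorem 4.4.23]{Ap}. If $\widetilde\Pi$ is a
compensated Poisson measure, $f$ is predictable and $r\ge2$, then
\begin{equation}\label{kunita}
\Big\|\int f\,d\widetilde\Pi\Big\|_r\le
C_r\Big(\Big\|\Big(\int f^2\Big)^{1/2}\Big\|_r+\big\|\sup|f|\,\big\|_r\Big).
\end{equation}
Here and below, an integral with no indicated measure is taken against the
intensity. The second is Kolmogorov's criterion. If $M(0)=0$ and
$\|M(t)-M(t')\|_r\le B|t-t'|^\eta$ for some $r>1/\eta$, then
$\E\|M\|\lesssim B$.

\paragraph{Proof of Lemma \ref{lem:coupling}.}
The compensator of $S[\nu_m]$ vanishes, since
$\int_\R g^s_{x,y}(t)\,ds=t(qx-py)$ and $q\mu_\on=p\mu_\off$.

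\step{Step 1: the initial cycles.}
The cycles in progress at time $0$ contribute to $Z_m$ a sum $R$ of $m$ i.i.d.\
functions. They contribute to $S[\nu_m]$ a sum $R'$ of a Poisson$(m)$ number of
functions with the same law. Each function is bounded by $L\wedge1$, where $L$
is the residual cycle length divided by $a$. By \eqref{potter},
\[
\bbP(L>u)=\frac1\mu\int_{au}^\infty\bar F(x)\,dx\lesssim\frac{u^{1-\gamma}}m,
\qquad u\le1 .
\]
Generate such a function from a uniform variable $v\in(0,1)$ and auxiliary
randomness, in such a way that $L=L(v)$ is nonincreasing.

For each source take a unit Poisson process on $(0,1)$. Its first point has
the defective density $e^{-v}\le1$, so the uniform variable can be chosen equal
to this point whenever the point exists. The unmatched uniform variable has
intensity $1-e^{-v}\le v$, and so do the remaining Poisson points. Therefore
\[
\E\|R-R'\|\le2m\int_0^1v\,(L(v)\wedge1)\,dv=m\int_0^1\bbP(L>u)^2\,du .
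\]
This is $O(1/m)$ if $\alpha<3/2$ and $O(\varepsilon_a)$ if $\alpha=3/2$. It is
$O(m/a)$ if $\alpha>3/2$, since $x\mapsto\int_x^\infty\bar F$ is then square
integrable.

\step{Step 2: a Poisson clock.}
Let $Q_\iota(v)=\inf\{x\ge0:\bar F_\iota(x)\le v\}$ and
$x_\iota(w)=Q_\iota(w/n)/a$. Independently of Step 1, let $\Pi$ be a Poisson
measure with unit intensity on the points
\[
(s,w,\zeta,\iota)\in(0,\infty)^2\times(0,1)\times\{\on,\off\}.
\]
The filtration is that of $\Pi$ in the variable $s$, with the variables of
Step 1 known at time $0$.

Call a mark $(w,\zeta,\iota)$ accepted if $w<n\zeta$. It then defines a cycle.
The period of type $\iota$ has rescaled length $x_\iota(w)$, and the period of
the other type $\iota'$ has rescaled length $x_{\iota'}(n\zeta)$. We write
$g_w$ for the pulse of this cycle, suppressing $\zeta$ and $\iota$, and we set
$g_w=0$ for rejected marks. Accepted points arrive at rate $n$, at times
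$s_1<s_2<\cdots$. Their cycles are i.i.d.\ with the law of $(X/a,Y/a)$, because
the two values of $\iota$ correspond to the two halves of the unit square of
quantiles.

Construct the sources recursively, assigning the $k$th accepted cycle to the
source that has the $k$th renewal. Let $a\tau_k$ be the time of that renewal;
almost surely there are no ties. With $s_0=0$, the process $\tau(s)=\tau_k$,
$s\in(s_{k-1},s_k]$, is predictable, and
\[
Z_m(t)=R(t)+\int g_w(t-\tau(s))\,d\Pi .
\]
Put $D(s)=\tau(s)-s$ for $s>0$ and $D(s)=0$ for $s\le0$. Put also
$\sigma(t)=|\{s>0:\tau(s)\le t\}|$ and $D^*(t)=\sigma(t)-t$.

In the rest of this proof, $\Lambda\ge1$ denotes a random variable, changing
from line to line, whose moments are all bounded uniformly in $m$. We claim
that there is an event $\Omega_0$, with $\bbP(\Omega_0^c)=O(a^{-k})$ for every
$k$, on which $\tau(2)>1$ and
\begin{equation}\label{holder}
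|D(s)-D(s')|\le\frac\Lambda m\big(|s-s'|\vee a^{-1}\big)^\beta
\le\frac12\big(|s-s'|\vee a^{-1}\big),\qquad s,s'\le2,
\end{equation}
and on which $D^*$ obeys the same bound on $[0,1]$.

To prove the claim, we first note that ${\rm Var}\,N_1(t)\lesssim t^3\bar F(t)$
for $t\ge1$; compare \cite{GK}. Indeed, let $T$ be the first renewal time. Let
$L_i$ be the later cycle lengths truncated at $2t$, and let $\mu_t\asymp1$ be
their mean. Then
\[
\mu_tN_1(t)-t=-\sum_{i\le N_1(t)}(L_i-\mu_t)+O_t-T\wedge t,
\]
where the overshoot $O_t\ge0$, taken to be zero if $T>t$, is stochastically
smaller than $T\wedge2t$. By Wald's second identity and Karamata's theorem,
each term on the right has second moment $O(t^3\bar F(t))$.

Since $\bbP(N_1(t)>k)\le e^t(\E e^{-X-Y})^k$, it follows that
$\E|N_1(t)-t/\mu|^r\lesssim t^{r+1}\bar F(t)$ for $r\ge2$. Let
$\hat N(t)=N_m(at)/n-t$. Rosenthal's inequality and \eqref{potter} give, for
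$1/a\le y\le4$,
\[
\|\hat N(t+y)-\hat N(t)\|_r\lesssim
\frac{y^{(3-\gamma)/2}+y^{1-(\gamma-1)/r}}m\lesssim\frac{y^{\beta+\eta}}m .
\]
A shorter increment is a difference of two increments with lengths in
$[1/a,2/a]$, so it obeys the bound for $y=1/a$. The same estimates hold for
$\hat\Pi(s)=\#\{k\ge1:s_k\le s\}/n-s$, whose increments of length $y\ge1/a$
have norm $O(\sqrt{y/n})$.

Now use dyadic chaining down to the scale $1/a$, a union bound on a grid of
mesh $1/n$ below that scale, and the monotonicity of the counting processes
between grid points. This gives the first inequality of \eqref{holder} for
$\hat N$ and $\hat\Pi$ on $[0,4]$.

Let $\Omega_0$ be the event that $\Lambda a^{1-\beta}/m$ is smaller than a
suitable small constant. It has the required probability, because
$a^{1-\beta}/m$ decays as a power of $a$. We have
\[
D(s)=\hat\Pi(s-)-\hat N(\tau(s))+1/n\quad(s>0),\qquad
D^*(t)=\hat N(t)-\hat\Pi(\sigma(t)).
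\]
On $\Omega_0$ we obtain first that $1<\tau(2)<4$, and then that the increments
of $\tau$ and $\sigma$ over intervals of length $y$ are $O(y\vee a^{-1})$.
Inserting this in the two identities proves the claim.

\step{Step 3: rearranging the points.}
For $v>0$ put
\[
u_v=v^{-1/\gamma},\qquad \ell_v=1\wedge\big(u_v\vee(au_v)^{-2}\big)\ge a^{-2/3}.
\]
Let $\varphi_v(0)=0$, and let $\varphi_v'(s)$ be the point of $[1/2,3/2]$
nearest to $1+(D(s)-D(s-\ell_v))/\ell_v$. For a point $(s,w,\zeta,\iota)$,
define $v$ by
\[
w=\int_0^v\varphi_{v'}'(s)\,dv',
\]
and move the point to $(\varphi_v(s),v,\zeta,\iota)$.

This map $\mathcal T$ is predictable. It preserves the intensity pathwise,
because $ds\,dw=\varphi'_v(s)\,ds\,dv$. Hence the image of $\Pi$ is a Poisson
measure with unit intensity, independent of Step 1 \cite{Ka}. To see this
directly, take $f\ge0$ with compact support. Then
\[
\exp\Big(-\int_{s\le t}f\circ\mathcal T\,d\Pi
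+\int_{s\le t}(1-e^{-f\circ\mathcal T})\Big)
\]
is a bounded martingale, and letting $t\to\infty$ identifies the Laplace
functional. Consequently $S(t)=R'(t)+\int g_v(t-\varphi_v(s))\,d\Pi$ has the
law of $S[\nu_m]$.

We always have $|w-v|\le v/2$ and $\varphi_v(2)\ge1$. On $\Omega_0$ the
restriction to $[1/2,3/2]$ is inactive for $s\le2$, so that
$\varphi_v(s)=s+\ell_v^{-1}\int_{s-\ell_v}^sD$. Hence
\begin{equation}\label{moves}
|\tau(s)-\varphi_v(s)|\le\Lambda\ell_v^\beta/m,\qquad
|w-v|\le\Lambda v\,\ell_v^{\beta-1}/m .
\end{equation}
For the second bound we used $\ell_{v'}\ge\ell_v(v'/v)^{2/\gamma}$ for
$v'\le v$, and $2(1-\beta)<\gamma$.

Let $\bar g=\E g_{X/a,Y/a}$. On $\Omega_0$,
\begin{equation}\label{decomp}
Z_m(t)-S(t)=R(t)-R'(t)+M(t)
+n\int_0^2\big(\bar g(t-\tau(s))-\bar g(t-s)\big)\,ds,
\end{equation}
where
\[
M(t)=\int_{s\le2}f(t)\,d\widetilde\Pi,\qquad
f(t)=g_w(t-\tau(s))-g_v(t-\varphi_v(s)).
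\]
The event $\Omega_0^c$ contributes negligibly to $\E\|Z_m-S\|$, since
$\|Z_m\|$ and $\|S\|$ have polynomially bounded second moments.

The last term of \eqref{decomp} equals
\[
n\bar g(t)D^*(t)+n\int_0^t\bar g'(y)\big(D^*(t-y)-D^*(t)\big)\,dy .
\]
Here $|\bar g'(y)|\le\bar F(ay)$. Since $\bar g(\infty)=0$, it follows that
$n|\bar g(t)|\lesssim(t\vee a^{-1})^{1-\gamma}$. By \eqref{holder} and
$\beta>1/2$, the term is therefore at most
\[
\frac\Lambda m\Big((t\vee a^{-1})^{1+\beta-\gamma}
+\int_0^1(y\vee a^{-1})^{\beta-\gamma}dy\Big)
\le\Lambda\Big(\frac1m+\varepsilon_a\Big).
\]

It remains to show that $\E\|M\|\lesssim1/m+\varepsilon_a$. The function $f$ is
$2$-Lipschitz, vanishes at $0$, and is identically zero if $v>2n$. The bounds
involving $\Lambda$ that we derive on $\Omega_0$ therefore extend to
$\Omega_0^c$, after adding $a^k1_{\Omega_0^c}$ to $\Lambda$ for a large $k$.

By \eqref{R}, $\log\bar F_\iota$ drops by at least $c_0/(1+x)$ on $[x,x+x_0]$.
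Counting such steps between two quantiles gives
\begin{equation}\label{quantile}
|x_\iota(w)-x_\iota(v)|\lesssim a^{-1}+x_\iota(v/2)\,|w-v|/v .
\end{equation}
By \eqref{potter}, $x_\iota(v/2)\lesssim u_v$ for $v\ge1$, and
$x_\iota(v/2)\lesssim v^{-1/\gamma_*}$ for $v\le1$. If one of the marks $w,v$
is accepted, then $n\zeta>v/2$, so the whole cycle obeys these bounds too. Call
a point mismatched if exactly one of its two marks is accepted. The
corresponding values of $\zeta$ have measure at most $|w-v|/n$. Let
$v_0\asymp a^{\gamma/2}$ be a power of $2$.

\step{Step 4: long cycles, $v\le v_0$.}
By a first moment bound, the mismatched points contribute
$O(v_0^{2-1/\gamma}/n)=O(\varepsilon_a)$ to $\E\|M\|$. We discard them in the
rest of this step. For $v\le1$, \eqref{moves} and \eqref{quantile} give
$\|f\|\le\Lambda v^{-1/\gamma_*}/m$, and these points contribute $O(1/m)$.

Let $M_U$ be the contribution of $U<v\le2U$, where $U=1,2,4,\dots,v_0/2$, and
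put $u=u_U$. Here $\ell_v\asymp u\gtrsim a^{-1/2}$. By \eqref{moves} and
\eqref{quantile}, the three break points of one pulse in $f$ are within
$\Lambda b$ of those of the other, where $b=u^\beta/m+1/a$. In particular
$\|f\|\le\Lambda b$.

Divide $[0,1]$ into $U$ equal intervals $I$, with left endpoints $t_I$, and let
$o_I$ be the oscillation of $f$ on $I$. Let $x,y$ be the periods given by the
mark $v$. Then $o_I=0$ unless one of $\tau(s)$, $\tau(s)+x$, $\tau(s)+x+y$ is
within $\Lambda b$ of $I$. By \eqref{holder}, for fixed $(v,\zeta,\iota)$ this
confines $s$ to a set of measure at most $\Lambda(1/U+b)$. Hence
$\int o_I\le\Lambda(b+Ub^2)$. Moreover
\[
\|M_U\|\le\max_I\Big(|M_U(t_I)|+\Big|\int o_I\,d\widetilde\Pi\Big|+2\int o_I\Big).
\]
Applying \eqref{kunita} with $r>1/\eta$ gives
\[
\E\|M_U\|\lesssim U^{\eta}\,b\sqrt U+Ub^2,\qquad
b\sqrt U\lesssim\frac{u^{3/2-\gamma-\eta}}m+a^{-1/2}.
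\]
If $\alpha<3/2$ and $\eta$ is small, the terms containing $1/m$ form a
convergent geometric series in $U$. If $\alpha\ge3/2$, then
$u^{3/2-\gamma-\eta}/m\lesssim\varepsilon_a$ for all $u\gtrsim1/a$. In both
cases the sum over $U$ is $O(1/m+\varepsilon_a)$.

\step{Step 5: short cycles, $v_0<v\le2n$.}
Consider again a class $U<v\le2U$, and put
\[
u=u_U,\qquad \ell=\ell_U,\qquad \vartheta=\ell^{\beta-1}/m,\qquad d=\ell^\beta/m .
\]
Now $1/a\lesssim u\lesssim a^{-1/2}$ and $\|f\|\lesssim u$. We bound
$\int f(t)^2$ over the class by changing first the mark and then the starting
time.

The function $x_\iota$ is monotone, with variation $O(u)$ on $[U/2,\infty)$.
Hence \eqref{moves} gives, for each $s$,
\[
\int_U^{2U}|x_\iota(w)-x_\iota(v)|\,dv\le\Lambda U\vartheta u .
\]
By \eqref{quantile}, the integrand is at most $\Lambda(1/a+u\vartheta)$. The
mismatched points have total intensity at most $\Lambda U^2\vartheta/n$, and
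$Uu/n\lesssim a^{2\eta-1}$. Finally, the change of starting time alters the
pulse by at most $\Lambda(d\wedge u)$. For fixed $t$ it does so only on a set
of $s$ of measure at most $\Lambda(d\vee u)$, by \eqref{holder}. Altogether,
\[
\int f(t)^2\le\Lambda\big(Uu^2\vartheta^2+a^{2\eta-1}Uu\vartheta
+Uu\,d\,(d\wedge u)\big).
\]
We estimate the three terms using $Uu/m\lesssim a^{2\eta}(au)^{1-\gamma}$.
\begin{itemize}
\item Since $\ell\gtrsim u$, the first term is $O(u^{2\beta-\gamma}/m^2)$.
\item Since $\ell\gtrsim(au)^{-2}$, the second is
$O(a^{4\eta-1}(au)^{2\eta})=O(\varepsilon_a^2)$.
\item If $\ell\asymp u$, the third is $O(Ud^2)=O(u^{2\beta-\gamma}/m^2)$.
Otherwise $\ell\asymp(au)^{-2}$, and it is at most
$Uu^2d\lesssim a^{2\eta-1}(au)^{2\eta-1}\lesssim\varepsilon_a^2$.
\end{itemize}

Let $M'$ be the total contribution of these $O(\log a)$ classes. By
\eqref{kunita}, $\|M'(t)\|_r\lesssim B$. Here $B=\varepsilon_a$ if
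$\alpha\ge3/2$, and $B=\varepsilon_a+a^{-(3/2-\gamma-\eta)/2}/m$ if
$\alpha<3/2$. Also $\|M'(t)-M'(t')\|_r\lesssim n|t-t'|$. Interpolating between
the two bounds and applying Kolmogorov's criterion, we get for small $\eta$
\[
\E\|M'\|\lesssim B^{1-\eta}n^\eta\lesssim a^{3\eta}B\lesssim1/m+\varepsilon_a .
\]
This completes the proof. \CQFD

\paragraph{Proof of Lemma \ref{lem:ibp}.}
We recover a derivative as the logarithm of a translation. The construction
was suggested by formulas for the phase of a circle-valued map \cite{BBM}, and
the dyadic summation is of the kind used in the sewing lemma \cite{Gu}.

All operators below act on bounded test functionals, and they commute with one
another and with translations. Say that an operator $B$ has size $O(\delta)$
if, for each $\lambda>0$, there is a random variable $\Theta$ such that
\[
\E\,BG(V_\lambda)=\E[G(V_\lambda)\Theta]\ \mbox{ for all }G,\qquad
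\|\Theta\|_r\le C_{r,\lambda}\,\delta\ \mbox{ for all }r .
\]
By conditioning, $\Theta$ can be taken to be a function of $V_\lambda$. Sizes
add under sums. They also multiply under products: write $V_\lambda$ as the sum
of two independent copies of $V_{\lambda/2}$, and use one copy for each factor.
It therefore suffices to show that $\partial_{h^0_{x,y}}$ has size
$O((y-x)^\kappa)$. By subdividing $[x,y]$, we may assume that $y-x\le1/3$.

Let $I$ be an interval lying to the left of an interval $J$. Suppose that both
have length of order $\ell$ and lie in an interval of length $3\ell\le1$.
Define
\[
T_{I,J}G=\frac1{|I||J|}\int_I\int_JG(\cdot+q\,h^0_{s,t})\,dt\,ds .
\]
The uniform law of $(s,t)$ on $I\times J$ has a density
$f\lesssim\ell^{\gamma_*-1}$ with respect to the intensity of the pulses of
$V_\lambda$. By the Mecke formula \cite[Theorem 4.1]{LP}, the operator
$T_{I,J}-1$ is represented by the compensated Poisson integral of $f$. Since
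$\int f=1$, \eqref{kunita} shows that $T_{I,J}-1$ has size $O(\ell^\kappa)$.

Exchanging the right endpoints of two ramps does not change their sum. So, if
$I,I'$ both lie to the left of $J,J'$, then
\begin{equation}\label{exchange}
T_{I,J}T_{I',J'}=T_{I,J'}T_{I',J}.
\end{equation}
Fix an integer $k_*\ge1/\kappa$, and put
\[
\Log T=\sum_{k=1}^{k_*}\frac{(-1)^{k-1}}k(T-1)^k,\qquad
B_I(J,J')=\Log T_{I,J'}-\Log T_{I,J}.
\]
The operator $B_I(J,J')$ has size $O(\ell^\kappa)$. The difference
$\Log(TT')-\Log T-\Log T'$ is a polynomial in $T-1$ and $T'-1$ whose monomials
all have degree greater than $k_*$. Hence \eqref{exchange} implies that
\begin{equation}\label{gauge}
B_I(J,J')-B_{I'}(J,J')\ \mbox{ has size }O(\ell^{1+\kappa}).
\end{equation}
We write $B(J,J')$ for the choice of $I$ with length $|J|$ that lies
immediately to the left of $J\cup J'$.

Let $\ell_j=2^{-j}(y-x)$ and $J_{j,i}=x+\ell_j[i,i+1]$, and set
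\[
\mathcal D_j=\sum_{i=0}^{2^j-1}B(J_{j,i},J_{j,i+1}).
\]
Fix $G$. By Taylor's formula, the $i$th term applied to $G$ is, up to a uniform
error $O(\ell_j^2)$, the average of $q\,\partial_{h^0_{t,t'}}G$ over
$t\in J_{j,i}$ and $t'\in J_{j,i+1}$. These directions telescope, so
$\mathcal D_jG\to q\,\partial_{h^0_{x,y}}G$ uniformly.

Next consider the identity
\begin{multline*}
B(J_{j+1,2i},J_{j+1,2i+1})+B(J_{j+1,2i+1},J_{j+1,2i+2})-B(J_{j,i},J_{j,i+1})\\
=B(J_{j,i+1},J_{j+1,2i+2})-B(J_{j,i},J_{j+1,2i}).
\end{multline*}
It is exact if all five terms are formed with $I=J_{j,i-1}$. By \eqref{gauge},
it holds as written up to an operator of size $O(\ell_j^{1+\kappa})$. When we
sum over $i$, the right side telescopes to two terms. Thus
$\mathcal D_{j+1}-\mathcal D_j$ has size
\[
O(\ell_j^\kappa+2^j\ell_j^{1+\kappa})=O(\ell_j^\kappa).
\]
The variables representing $\mathcal D_j$ therefore converge in every $L^r$, to
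a limit with norm $O(\ell_0^\kappa)$. This limit represents
$q\,\partial_{h^0_{x,y}}$. \CQFD

\paragraph{Proof of Lemma \ref{lem:compare}.}
By polygonal approximation of paths and mollification, it suffices to consider
$1$-Lipschitz test functionals $\Phi$. The absolute values of the first partial
derivatives of such a functional sum to at most $1$.

\step{Step 1: a smoothing estimate.}
Let $V$ be the sum of $V_\lambda$ and an arbitrary independent process. By
conditioning, Lemma \ref{lem:ibp} applies to $V$. Put $e=1_{[0,\infty)}$ and
\[
K(b)=\int_0^1\E\big[\partial_{e^s}\Phi(V+b^s)-\partial_{e^s}\Phi(V)\big]\,ds .
\]
Let $b$ be a combination, with coefficients in $[-1,1]$, of two ramps $h_{x,y}$
with $[x,y]\subset[-u,u]$. We claim that
\begin{equation}\label{K}
|K(b)|\le C_\lambda\,(u\wedge1),
\end{equation}
uniformly in $\Phi$ and in the independent process.

Since $|K|\le2$, we may assume that $u\le1/2$ is a power of $2$. Expand
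$\partial_{e^s}\Phi(V+b^s)$ by Taylor's formula. The remainder of order $k_*$
has expectation $O(u^{\kappa k_*})=O(u)$, by Lemma \ref{lem:ibp} applied to
translates of $\partial_{e^s}\Phi$. It remains to bound
\begin{equation}\label{term}
\int_0^1\E\,\partial_{b^s}^k\partial_{e^s}\Phi(V)\,ds,\qquad1\le k<k_* .
\end{equation}

Let $\ell$ range over $1,\frac12,\frac14,\dots$. An atom of scale $\ell$ is a
combination of boundedly many ramps on subintervals of $[-\ell,\ell]$, with
coefficients $O(1/\ell)$, that vanishes outside $[-\ell,\ell]$ if $\ell<1$. Put
$\bar h_\ell=h_{0,\ell}/\ell$, $e_1=\bar h_{1/2}$, and
$e_\ell=\bar h_{\ell/2}-\bar h_\ell$ for $\ell<1$. Then $e=\sum_\ell e_\ell$
away from $0$, with bounded partial sums. Also
\[
b=u\sum_{\ell\ge u}b_\ell,\qquad
b_\ell=\frac{b(\infty)}u\,e_\ell
+1_{\{\ell=u\}}\frac{b-b(\infty)\bar h_{u/2}}u .
\]
Both $e_\ell$ and $b_\ell$ are atoms of scale $\ell$.

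If $f$ is an atom of scale $\ell$, then at every fixed path
$|\partial_{f^s}\Phi|\lesssim1$ and
$\int_0^1|\partial_{f^s}\Phi|\,ds\lesssim\ell$. For conjugate exponents $r,r'$,
Jensen's inequality therefore gives
\[
\int_0^1\|\partial_{f^s}\Phi(V)\|_{r'}\,ds\lesssim\ell^{1-1/r}.
\]

Expand \eqref{term} in atoms. In each term, keep the derivative with the
smallest scale $\ell$, and remove the other $k$ derivatives by Lemma
\ref{lem:ibp} and H\"older's inequality. Removing an atom of scale $\ell'$
costs a factor $O((\ell')^{\kappa-1})$, and every removed atom has
$\ell'\ge\ell\vee u$. With $r>1/\kappa$, the modulus of \eqref{term} is at most
a constant times
\[
u^k\sum_\ell\ell^{1-1/r}(\ell\vee u)^{k(\kappa-1)}
\le u^{1+(k-1)\kappa}\sum_\ell\ell^{\kappa-1/r}\lesssim u .
\]
This proves \eqref{K}.

\step{Step 2: interpolation.}
Define
\[
\mathcal J(x,y)=\int_\R\E\big[\Phi(V+g_{x,y}^s)-\Phi(V)
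-\partial_{g^s_{x,y}}\Phi(V)\big]\,ds
\]
and $\mathcal C(x,y)=\mathcal J(x,y)-\mathcal J(x,0)-\mathcal J(0,y)$. Let a
ramp grow from one endpoint, differentiate with respect to its length, and
shift $s$ so that the moving endpoint is at $s$. Since $e^s=0$ unless
$0<s\le1$, this gives
\begin{align*}
\mathcal J(x,0)&=q\int_0^xK(qh_{-u,0})\,du,\qquad
\mathcal J(0,y)=-p\int_0^yK(-ph_{-u,0})\,du,\\
\mathcal C(x,y)&=-p\int_0^y\big[K(qh_{-u-x,-u}-ph_{-u,0})-K(-ph_{-u,0})\big]\,du\\
&=q\int_0^x\big[K(qh_{0,u}-ph_{u,u+y})-K(qh_{0,u})\big]\,du .
\end{align*}
By \eqref{K}, $|\mathcal C(x,y)|\lesssim(x\wedge y)(x+y)\le2xy$. By Fubini's
theorem,
\begin{align}
\int\mathcal J\,d(\nu_m-\nu_\infty)={}&n\,\E\,\mathcal C(X/a,Y/a)
+q\int_0^\infty K(qh_{-u,0})\big(n\bar F_\on(au)-\lambda_\on u^{-\alpha}\big)du
\nonumber\\
&-p\int_0^\infty K(-ph_{-u,0})\big(n\bar F_\off(au)-\lambda_\off u^{-\alpha}\big)du .
\label{generator}
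\end{align}
Since $n/a^2\asymp m/a$, this is $O(m/a+\Delta_m)$.

Let $\nu,\nu'\le\nu_m+\nu_\infty$ satisfy $\nu'-\nu=(\nu_m-\nu_\infty)/2$, and
take $V=S[\nu_*+(1-\theta)\nu+\theta\nu']$. The interpolation formula for
infinitely divisible vectors (see \cite{HPS}) states that
\[
\frac d{d\theta}\,\E\Phi(V)=\int\mathcal J\,d(\nu'-\nu).
\]
It is Dynkin's formula for two independent square integrable L\'evy processes,
run for times $1-\theta$ and $\theta$. Consequently
\begin{equation}\label{interp}
d_W(S[\nu_*+\nu],S[\nu_*+\nu'])\lesssim m/a+\Delta_m .
\end{equation}

Put $\bar\nu=(\nu_m+\nu_\infty)/2$. For a small fixed $\lambda$ we have
$\nu_*\le\nu_\infty/2$, so \eqref{interp} bounds $d_W(S[\bar\nu],Z)$. In Step 3
we construct a measure $\nu^-\le\nu_m/2$ such that
\begin{equation}\label{swap}
d_W(S[\nu^-],S[\nu_*])\lesssim\varepsilon_a+a^{-H/\alpha+\eta}.
\end{equation}
Both $S[\nu_m]$ and $S[\bar\nu]$ contain $S[\nu^-]$ as an independent summand.
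Replacing it by $S[\nu_*]$ in both and applying \eqref{interp} bounds
$d_W(S[\nu_m],S[\bar\nu])$. The lemma then follows.

\step{Step 3: proof of \eqref{swap}.}
Choose $y_0$ with $\bbP(Y\le y_0)>0$, and let $\delta\asymp a^{-1/\alpha}$ be a
multiple of $x_0/a$. Cover $(\delta,1]$ by consecutive cells $(u,u+x_0/a]$. By
\eqref{R} and \eqref{potter},
\[
\nu_m(u<x\le u+x_0/a,\ y\le y_0/a)\gtrsim u^{-\gamma_*-1}/a .
\]
If $\lambda$ is small, we can therefore choose on this set a submeasure of
$\nu_m/2$ whose mass equals the mass that $\nu_*$ gives to the cell.

Couple the pulses cell by cell, with equal starting times. Coupled pulses
differ by $O(1/a)$, and those that meet $[0,1]$ have total intensity
$O(\delta^{-\gamma_*})=O(a)$. By \eqref{kunita}, an increment of length $t$ of
the difference of the two compensated sums has $L^r$ norm
$O(a^{1/2}(t\wedge a^{-1}))$. By Kolmogorov's criterion, this difference has
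expected norm $O(\varepsilon_a)$.

The set $\{\delta/2<x\le\delta,\ y\le y_0/a\}$ has $\nu_m$-mass at least a
constant times $\delta^{-\gamma_*}$, and $qx-py\asymp\delta$ on it. If
$\lambda$ is small, we can choose on it a submeasure of $\nu_m/2$ for which the
integral of $(qx-py)^2$ is the same as for $\nu_*$ restricted to
$\{x\le\delta\}$. This completes the definition of $\nu^-$.

Let $\nu$ be either of these last two measures. Then $x+y\lesssim\delta$ on its
support, and $\nu(x+y>u)\lesssim u^{-\gamma_*}$. In $S[\nu]$, replace each
pulse $g_{x,y}$ by $(qx-py)\bar h_\delta$, and consider an increment of length
$t$ of the resulting error. Its integrand is $O(t\wedge\delta)$. For
$t\le\delta$, writing $L=x+y$, its variance is at most a constant times
\[
\int\Big((L\wedge t)^2(L\vee t)+\frac{t^2L^2}\delta\Big)d\nu
\lesssim t^{3-\gamma_*}.
\]
For $t>\delta$ the variance is $O(\delta^{3-\gamma_*})$. By \eqref{kunita} and
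Kolmogorov's criterion, the error has expected norm $O(\delta^{H-\eta})$.

After the replacement, the process is
\[
t\mapsto\frac1\delta\int_0^\delta\big(\Gamma(t-s)-\Gamma(-s)\big)\,ds,
\]
where $\Gamma$ is a centered L\'evy process on $[-1,1]$ with jumps $O(\delta)$.
The variance of $\Gamma$ is bounded, and it is the same for both choices of
$\nu$.

We now use Sakhanenko's theorem \cite{Sa}. For $r>2$, independent centered
variables $\xi_i$ can be coupled with independent centered Gaussian variables
$\xi_i'$ with the same variances, so that
\[
\E\max_k\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|^r\le C_r\sum_i\E|\xi_i|^r .
\]
Apply it to the increments of $\Gamma$ on a grid of mesh $\delta^2$. By
\eqref{kunita} and Doob's inequality, these increments, and the oscillations
between grid points, have $L^r$ norm $O(\delta)$. Hence both versions of
$\Gamma$ can be coupled with Brownian motions of the same variance, with
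expected uniform error $O(\delta^{1-2/r})$. For large $r$ this is
$O(\delta^H)$. Since $\delta^{H-\eta}\lesssim a^{-H/\alpha+\eta}$, we obtain
\eqref{swap}. \CQFD

\paragraph{Proof of Lemma \ref{lem:cf}.}
Write $\xi=\sum_j\xi_j$, where the $\xi_j$ are the contributions of the
successive cycles that meet the rescaled window $[0,1]$, and put
$z_j=e^{i\theta\xi_j}$. Then
\begin{equation}\label{telescope}
e^{i\theta\xi}-1=\sum_j(z_j-1)
+\sum_{j<k}(z_j-1)\Big(\prod_{j<l<k}z_l\Big)(z_k-1).
\end{equation}
By Campbell's formula, $m$ times the expectation of the first sum equals
$\psi_m^S(\theta):=\log\E e^{i\theta S[\nu_m](1)}$.

Index the second sum by the end $s$ of cycle $j$ and the start $s'$ of cycle
$k$, so that $0<s\le s'<1$. Under the Palm distribution at $s$, and given the
cycles between $s$ and $s'$, the cycles $j$ and $k$ are independent typical
cycles. Let $L=(X+Y)/a$. A complete cycle has mean contribution zero, so
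\eqref{potter} gives
\[
|\E(z_j-1)|\le|\theta|\,\E(L-s)_++\theta^2\,\E(L\wedge1)^2
\lesssim\frac{1+\theta^2}n\,(s\vee a^{-1})^{1-\gamma}.
\]
The same bound holds for $z_k$, with $1-s'$ in place of $s$. The renewal
measure gives bounded mass to rescaled intervals of length $1/a$, and
$\gamma<2$. Summing over $s'$ and then over $s$, we find that the second sum in
\eqref{telescope} has expectation $O((1+\theta^4)a^2/n^2)$. Thus
\begin{equation}\label{shot}
|\psi_m(\theta)-\psi_m^S(\theta)|\lesssim(1+\theta^4)/m .
\end{equation}

Next take $V=0$ and $\Phi(b)=e^{i\theta b(1)}$ in the definitions of $K$ and
$\mathcal J$. The identity \eqref{generator} remains valid, and its left side
is $\psi_m^S(\theta)-\psi(\theta)$. The bound \eqref{K} now holds directly,
with a constant $O(1+\theta^2)$. Together with \eqref{shot}, this proves the
first assertion.

As $u,x,y\to0$, we have
\[
K(qh_{-u,0})\sim-\theta^2qu,\qquad K(-ph_{-u,0})\sim\theta^2pu,
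\]
\[
\mathcal J(x,y)=-\tfrac12\theta^2(qx-py)^2+O((x+y)^3).
\]
In particular $a^2\mathcal C(X/a,Y/a)\to\theta^2pq\,XY$, with domination by a
multiple of $XY$. In the setting of Theorem \ref{theo:exact}(b),
\[
n\bar F_\iota(au)-\lambda_\iota u^{-\alpha}=n\tilde F_\iota(au)+O(u^{-\alpha}/m).
\]
Substituting $u=x/a$ in \eqref{generator} and using dominated convergence, we
obtain
\[
\psi_m^S(\theta)-\psi(\theta)=-\frac n{a^2}\big(\theta^2\,\Xi+o(1)\big)+O(1/m).
\]
If $\alpha>3/2$, then $1/m=o(a^{\alpha-2})$, and \eqref{shot} gives the second
assertion. \CQFD

\end{document}
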